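# An Iterated-Logarithm Lower Bound on the Vertex-Averaged Complexity of List Coloring Graphs of Bounded Arboricity

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertex-averaged complexity of a distributed algorithm is the average number of rounds that a vertex needs to produce its output. Barenboim and Tzur showed that graphs of arboricity $a$ can be colored with $O(ka)$ colors in $O(a\log^{(k)}n)$ vertex-averaged rounds, where $\log^{(k)}$ is the $k$-fold logarithm. Their scheme gives early and late vertices disjoint palettes. We ask what remains possible when each vertex must choose from its own list, a change that the $O(\log n)$-round worst-case algorithms tolerate.

We prove that an iterated logarithm is then unavoidable, even with lists far longer than the arboricity. For every sufficiently large constant $a$ there is a constant $\kappa$ such that coloring graphs of arboricity at most $a$ from lists of size $\lfloor a^2/(300\ln a)\rfloor$ has vertex-averaged complexity $\Omega(\log^{(\kappa)}n)$. This holds for randomized algorithms with error probability at most $1/n$. The hard instances have unbounded degree and a color space that grows with $n$, and the bound is not claimed for ordinary coloring. We also show that with lists of size $Ca^3$, for an absolute constant $C$, a randomized algorithm has expected vertex-averaged complexity $O(\log 2a)$, independent of $n$.

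## 1 Introduction

### 1.1 Computational Model

We use the LOCAL model. The network is an $n$-vertex graph $G=(V,E)$ whose vertices exchange messages of unbounded size in synchronous rounds. Vertices have distinct identifiers from $[n^3]$, by which their neighbors know them. They know $n$ and a bound $a$ on the arboricity. In *$q$-list-coloring*, each vertex $v$ receives a list $L(v)$ of $q$ colors and must output one of them, so that adjacent vertices output different colors.

Let $r(v)$ be the round in which $v$ outputs. The *vertex-averaged complexity* is the maximum of $\frac1n\sum_v\mathbb E[r(v)]$ over all instances and identifier assignments. Feuilloley [10] lets a vertex keep relaying messages after it outputs, whereas Barenboim and Tzur [7] require it to announce its output and halt. Our lower bound allows relaying and shared randomness. Our algorithm uses neither.

The lower bound also covers algorithms whose average running time is bounded with probability $1-1/n$. Indeed, one may assume $r(v)\le n$, so the exceptional event adds at most one round to the expectation.

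### 1.2 Motivation

Lists arise whenever coloring is one step of a longer computation, since earlier steps forbid different colors at different vertices. This is also where averaging is useful, because a vertex that finishes one step early can begin the next.

In the worst case, lists cause no difficulty for graphs of constant arboricity. The algorithm of Barenboim and Elkin [6] repeatedly removes low-degree vertices, and then colors greedily in the reverse order. It works for arbitrary lists, but the many vertices removed first are colored last. The segmentation scheme of [7] lets these vertices go first by giving them a separate palette. Lists need not admit such a separation. Thus list coloring tests whether most vertices can finish early without it.

## 2 Related Work

Coloring trees with a constant number of colors takes $\Omega(\log n)$ rounds in the worst case [13]. Graphs of arboricity $a$ can be $(2+\epsilon)a$-list-colored in $O(\log^3a\log n)$ rounds for constant $\epsilon>0$ [12], and $2a$-list-colored in $O(a^4\log^3n)$ rounds for $a\ge2$ [1]. Much faster algorithms exist when an orientation of small out-degree is given, with list sizes that also depend on the maximum degree [18], or on the color space and an initial coloring [14].

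Feuilloley [10] introduced the averaged measure and proved an $\Omega(\log^*n)$ bound for deterministic coloring of cycles. Besides their trade-off, Barenboim and Tzur [7] obtained a randomized $O(a\log\log n)$-coloring in $O(1)$ vertex-averaged rounds. They suggested non-trivial lower bounds as a research direction.

Balliu, Ghaffari, Kuhn and Olivetti [4] proved such bounds for maximal independent set and maximal matching in general graphs. On bounded-degree trees, Balliu, Brandt, Kuhn, Olivetti and Schmid [2] showed that every locally checkable problem of worst-case complexity $O(\log n)$ has averaged complexity $O(\log^*n)$, and $O(1)$ with randomization. See also [3]. For coloring or list coloring with more than $2a$ colors per vertex at constant arboricity, we know of no earlier superconstant randomized lower bound on the average, and of no deterministic one above $\log^*n$.

Our proof uses several known ideas. Comparing a sparse graph with a dense graph of high girth goes back to Linial [13], and we construct the dense graph by Erdős's deletion method [8]. Adding many vertices to control an average also appears in [3]. Covering all colorings by few structured sets is the idea of the container method [5, 15]. We obtain these sets from the weak regularity lemma of Frieze and Kannan [11].

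## 3 Goal

Fix the arboricity, and suppose that the lists are much longer than necessary, say of size $1000a$ or $a^{1.9}$. Can the vertex-averaged complexity be brought down to $O(\log^*n)$, or to $O(1)$ with randomization? Or can the iterated logarithms of the segmentation scheme appear in a lower bound?

## 4 Overview of Our Results and Comparison with Previous Work

Our main result, Theorem 7.6, shows that they can. For every sufficiently large constant $a$, and lists of size at most $a^2/(300\ln a)$ drawn from $[n]$, the complexity is $\Omega(\log^{(\kappa)}n)$, where $\kappa$ depends only on $a$. This excludes $O(\log^*n)$ and even $2^{O(\log^*n)}$. Theorem 8.3 shows that a polynomial restriction on the list size is necessary.

| Problem | Previous bounds | Our vertex-averaged bound |
|---|---|---|
| $O(ka)$-coloring, constant $k\ge2$ | $O(\log^{(k)}n)$ averaged (Det.) [7] | Not addressed |
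| Lists of size between $3a$ and $a^2/(300\ln a)$, large $a$ | $O(\log n)$ worst case [6, 12]; $\Omega(\log^*n)$ averaged (Det.) [10] | $\Omega(\log^{(\kappa)}n)$ (Det. and Rand.) |
| Lists of size $Ca^3$ | $O(\log n)$ worst case [6, 12] | $O(1)$ in expectation (Rand.) |

*Table 1: Bounds for constant arboricity $a$ and unrestricted degree.*

The lower bound has three ingredients.

1. We build a layered gadget of any prescribed depth. Once nearly all of its leaves have chosen colors, nearly all of its top vertices are confined to $a/4$ colors each, up to a choice among few alternatives.
2. We join gadgets of a constant number of rapidly increasing depths by many small connectors. The resulting graph is too dense to be a legal input. However, the leaves of each gadget have the same views as in a legal input in which they form the majority. In that input the deeper gadgets have no leaves, but this is too far away to be seen. Hence the leaves must choose early.
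3. Whatever they choose, some sparse set of connectors makes the choice impossible to extend. We keep these connectors and unfold the others into trees. This gives a legal input with the same views.

## 5 Preliminaries

We write $[k]=\{1,\dots,k\}$. A *coloring* always means a proper coloring from the lists. A graph is *$a$-degenerate* if its vertices can be ordered so that each has at most $a$ earlier neighbors. Such a graph has arboricity at most $a$.

The *$t$-ball* of a vertex is the rooted subgraph induced by the vertices within distance $t$. The *seed* of a vertex consists of its identifier and its private random string. The $t$-ball with its lists and seeds, together with $n$ and the shared random string, determines whether $r(v)<t$, and if so, the output of $v$. The *$t$-decision* of $v$ is this output if $r(v)<t$, and "undecided" otherwise. We also set it to "undecided" if the ball contains a repeated identifier.

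We use the Chernoff bound in the following form. A sum of independent indicators with mean at least $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. We also need two standard lemmas.

**Lemma 5.1** (cf. [9]). *Let $Z_1,\dots,Z_k$ be independent random variables, and let $f(Z_1,\dots,Z_k)\in[0,1]$. Take independent copies $Z_{i,1},\dots,Z_{i,b}$ of each $Z_i$. Then*
$$\mathbb E\prod_{x\in[b]^k}f(Z_{1,x_1},\dots,Z_{k,x_k})\ge(\mathbb Ef)^{b^k}.$$

*Proof.* Replicating only the first variable gives $\mathbb E[(\mathbb E_{Z_1}f)^b]\ge(\mathbb Ef)^b$, by Jensen's inequality. Apply the same step to the resulting product and each remaining variable in turn. ∎

For a finite set $\Omega$ and functions $f:\Omega^a\to[0,1]$ and $\mu:\Omega\to[0,1]$, put $f[\mu]=|\Omega|^{-a}\sum_xf(x)\prod_i\mu(x_i)$.

**Lemma 5.2** ([11]). *For every $f$ and $\gamma>0$, there is a partition of $\Omega$ into at most $2^{a/\gamma^2}$ parts such that $|f[\mu]-f[\mu']|\le2\gamma$ whenever $\mu$ and $\mu'$ have equal sums on every part.*

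*Proof.* Start with one part, and let $\bar f$ be the average of $f$ over each product of parts. While the sum of $f-\bar f$ over some product set $S_1\times\dots\times S_a$ exceeds $\gamma|\Omega|^a$ in absolute value, refine the partition by $S_1,\dots,S_a$. By Cauchy–Schwarz, this raises the mean square of $\bar f$ by more than $\gamma^2$. Thus there are at most $1/\gamma^2$ steps. At the end, multilinearity gives $|f[\mu]-\bar f[\mu]|\le\gamma$, and $\bar f[\mu]$ depends only on the sums of $\mu$ on the parts. ∎

## 6 Basic Techniques

In Sections 6 and 7, $a$ is a sufficiently large constant, and
$$s=\lfloor a/4\rfloor,\qquad m=\lfloor a/(50\ln a)\rfloor,\qquad q=(s+1)m\ge\frac{a^2}{300\ln a}.$$

### 6.1 A Covering Design

Divide $[q]$ into $s+1$ groups of size $m$. A *transversal* contains exactly one element of each group.

**Lemma 6.1.** *There are transversals $B_1,\dots,B_a$ such that the elements $x$ of any $s$-subset of $[q]$ can be assigned distinct indices $i(x)$ with $x\in B_{i(x)}$.*

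*Proof.* Choose the transversals independently and uniformly. Each meets a given set of size $k\le m$ with probability at least $1-e^{-k/m}\ge k/(2m)$. So fewer than $ak/(4m)$ of them meet this set with probability at most $e^{-ak/(16m)}\le a^{-3k}$.

There are at most $a^{2k}$ sets of size $k$, and $\sum_{k\ge1}a^{-k}<1$. Hence, for some choice, every set of size $k\le m$ meets at least $ak/(4m)\ge k$ of the $B_i$. Every larger set then meets at least $a/4\ge s$ of them. Hall's theorem completes the proof. ∎

### 6.2 Passing a Constraint through One Layer

Let $[Q]$ be the color space. A *layer* is a finite nonempty set of vertices in which every $q$-subset of $[Q]$ occurs equally often as a list.

The *child layer* $P'$ of a layer $P$, with *multiplicity* $W$, has $W$ vertices for every tuple $(w,p_1,\dots,p_a)$ such that
$$w:[q]\to[Q]\text{ is injective},\qquad p_i\in P,\qquad w(B_i)\subseteq L(p_i)\ \text{ for all }i.$$
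These vertices have the list $w([q])$ and are adjacent to $p_1,\dots,p_a$, which need not be distinct. Let $\lambda\ge Q^{-q}$ be the fraction of $q$-sets that contain a given $(s+1)$-set. Every $w$ occurs in $(\lambda|P|)^a$ tuples, so $P'$ is a layer.

A *pinning* $\Pi$ of a vertex set assigns to each vertex $v$ an $s$-subset $\Pi(v)\subseteq L(v)$, called its *pin*. A coloring is *$\epsilon$-close* to $\Pi$ if at most an $\epsilon$ fraction of these vertices are colored outside their pins.

The point of the next lemma is that its bound does not depend on $|P|$ or on $W$.

**Lemma 6.2.** *There is an integer $c=c(a)\ge2$ such that the following holds whenever $0<\epsilon\le1/2$ and $Q\ge q^2\epsilon^{-c}$. For every pinning $\Pi'$ of $P'$, there is a family of at most $2^{2^{Q^c}}$ pinnings of $P$ such that every coloring of $P\cup P'$ that is $\epsilon^c$-close to $\Pi'$ is $\epsilon$-close to a member of the family.*

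*Proof.* Put $\epsilon'=\epsilon^c$ and $\Omega=\{(p,y):p\in P,\ y\in L(p)\}$. For $\mu:\Omega\to[0,1]$, define
$$F(\mu)=\mathbb E_{v\in P'}\sum_{y_1\in L(p_1),\dots,y_a\in L(p_a)}\mathbf 1\big[\Pi'(v)\subseteq\{y_1,\dots,y_a\}\big]\prod_{i=1}^a\mu(p_i,y_i),$$
where $(w,p_1,\dots,p_a)$ is the tuple of $v$.

We first construct the family. We have $F(\mu)=(q/\lambda)^af[\mu]$ for the following function $f$. Its value at $((p_1,y_1),\dots,(p_a,y_a))$ is the fraction of pairs (injection $w$, index in $[W]$) that define, together with $p_1,\dots,p_a$, a child whose pin lies in $\{y_1,\dots,y_a\}$.

Apply Lemma 5.2 with $\gamma=\frac12\epsilon'(\lambda/q)^a$. Put $p$ and $p'$ in one *class* if they have the same list and, for each color $y$ in it, $(p,y)$ and $(p',y)$ lie in the same part. The family consists of all pinnings that are constant on classes. Since $1/\epsilon'\le Q$, we have $1/\gamma\le Q^{(q+1)a+2}$. So there are at most $2^{Q^{O(1)}}$ classes, where the implied constant depends on $a$ but not on $c$. The size bound follows for large $c$.

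Now let $\varphi$ be a coloring that is $\epsilon'$-close to $\Pi'$, and let $\mu_\varphi$ be the indicator of $\{(p,\varphi(p)):p\in P\}$. A child whose pin is covered by the colors of its neighbors is colored outside its pin. Thus $F(\mu_\varphi)\le\epsilon'$. Let $\mu(p,y)$ be the fraction of the class of $p$ that has color $y$. The functions $\mu$ and $\mu_\varphi$ have equal sums on every part, so
$$F(\mu)\le2\epsilon'.\tag{1}$$

Let $\Pi(p)$ consist of the $s$ colors with the largest values $\mu(p,y)$, with ties broken by color. This pinning is in the family. Call $y$ *frequent* at $p$ if $\mu(p,y)\ge\epsilon/(2q)$, and call $p$ *spread* if it has more than $s$ frequent colors. In a class that is not spread, at most an $\epsilon/2$ fraction of the vertices are colored outside their pins. It therefore suffices to show that at most an $\epsilon/2$ fraction of $P$ is spread.

Suppose otherwise. For $y\in[Q]^{s+1}$ with distinct entries, consider the vertices of $P$ whose lists contain all entries of $y$. Let $\psi(y)$ be the fraction of them at which all these entries are frequent. Put $\psi(y)=0$ if entries repeat. A uniform $y$ has distinct entries with probability at least $1/2$. Double counting then gives
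$$\mathbb E\psi\ge\frac12\cdot\frac\epsilon2\cdot\binom q{s+1}^{-1}\ge\epsilon2^{-q-2}.$$
Let $w:[q]\to[Q]$ be a uniform function. By Lemma 5.1 applied to $\psi^a$, and Jensen's inequality,
$$\mathbb E\prod_{i=1}^a\psi(w(B_i))\ \ge\ \mathbb E\prod_{\text{transversals }B}\psi(w(B))^a\ \ge\ \xi:=(\epsilon2^{-q-2})^{am^{s+1}}.$$
The probability that $w$ is not injective is at most $q^2/Q\le\epsilon'$. Given $w$, the neighbors $p_i$ of a uniform child are independent and uniform subject to $w(B_i)\subseteq L(p_i)$. Hence, for at least a $\xi-\epsilon'$ fraction of the children, all colors of $w(B_i)$ are frequent at $p_i$ for every $i$.

For such a child, Lemma 6.1 assigns the colors of its pin to distinct indices $i$ at which they are frequent. Each $\mu(p_i,\cdot)$ sums to 1, so the child contributes at least $(\epsilon/2q)^s$ to the inner sum in $F(\mu)$. Therefore $F(\mu)\ge(\xi-\epsilon')(\epsilon/2q)^s$. Since $\epsilon\le1/2$, both $\xi$ and $(\epsilon/2q)^s$ are bounded below by powers of $\epsilon$ with exponents depending only on $a$. For large $c$ this contradicts (1). ∎

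### 6.3 Gadgets

A *gadget* of depth $r\ge1$ consists of layers $P_0,\dots,P_r$, each the child layer of the preceding one. The last layer has an arbitrary multiplicity, and the others have multiplicity 1. We call $P_0$ the *top* and the vertices of $P_r$ the *leaves*.

**Corollary 6.3.** *Let $0<\delta\le1/2$, $\epsilon=\delta^{c^r}$ and $Q\ge q^2/\epsilon$. Prescribe colors from the lists for all but an $\epsilon$ fraction of the leaves. There is a family of at most $2^{r2^{Q^c}}$ pinnings of the top such that every coloring of the gadget with the prescribed colors is $\delta$-close to one of them.*

*Proof.* Choose pins for the leaves that contain the prescribed colors. Apply Lemma 6.2 to $P_{r-1},\dots,P_0$ in turn, with accuracy $\delta^{c^i}$ on $P_i$. ∎

## 7 List Coloring with $O(a^2/\log a)$ Colors per Vertex Requires $\Omega(\log^{(\kappa)}n)$ Vertex-Averaged Complexity

### 7.1 Parameters and Skeletons

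The following constants depend only on $a$:
$$h=q^s,\qquad\beta=2^{-(q+1)h-1},\qquad K=\frac{24h^2}\beta,\qquad D=\frac{16q}\beta,\qquad\delta=\frac1{128(DK)^3}.$$
Fix an integer $T\ge1$, the complexity to be ruled out. Define an increasing sequence of integers by
$$t_0=T,\qquad\epsilon_j=\delta^{c^{t_{j-1}}},\qquad t_j=\frac{10T}{\delta\epsilon_j}\qquad(1\le j\le K).$$
Put
$$\rho=t_K,\qquad g=2^K\rho+1,\qquad Q=\frac{(sq)^2}{\beta\epsilon_K}.$$
Let $M$ be the least multiple of $\binom Qq$ with $\delta M>\rho2^{Q^c}$, and fix a layer $P_0$ of size $M$. The *level-$j$ gadget* has top $P_0$, depth $t_{j-1}$, and a leaf multiplicity $W_j$ chosen in Section 7.4.

A quantity is *elementary* if it is bounded by a tower of twos with $T$ on top, whose height depends only on $a$. The parameters fixed so far are elementary.

A *skeleton* is a locally finite simple bipartite graph whose nodes are *hubs* and *connectors*, with the following labels.

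- Each hub has a level in $[K]$. A connector is adjacent to at most one hub of each level.
- Each connector has a sequence of $s$ lists.
- Each edge has an element of $P_0$.

Isomorphisms of skeletons preserve labels. In addition, each hub is marked *heavy* or *light*. Isomorphisms preserve marks only when we say so. A skeleton has *high girth* if it has no cycle of length at most $g$. The *$k$-branch* of an edge $e$ at a hub $u$ is the part of the $k$-ball of $u$ reached through $e$, including $u$.

A skeleton $\Sigma$ describes a list-coloring instance $G(\Sigma)$. A heavy hub becomes a copy of the gadget of its level. A light hub becomes the same gadget without its leaves. A connector becomes $s$ vertices with the given lists. A skeleton edge joins all these $s$ vertices to the top vertex that it names. The graph $G(\Sigma)$ is bipartite.

**Lemma 7.1.** *Suppose that two heavy level-$j$ hubs have isomorphic $\rho$-balls, under an isomorphism that preserves the marks of hubs of level at most $j$. Then their corresponding leaves have isomorphic $t_j$-balls, including lists.*

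*Proof.* A path of length at most $t_j$ crosses at most $\rho$ skeleton edges. So the only possible difference is the presence of leaves in a hub of level $i>j$. These leaves are at distance more than $t_{i-1}\ge t_j$ from every vertex outside their hub. ∎

### 7.2 A Dense Skeleton

A pinning of the top vertices *blocks* a connector if, for every choice of one color from each of its $s$ lists, the chosen colors cover the pin of some adjacent top vertex. In any coloring, a blocked connector has an adjacent top vertex that is colored outside its pin. Two connectors *overlap* if they are joined to a common top vertex.

**Lemma 7.2.** *There is a skeleton $H$ of high girth and elementary size, with $N$ top vertices in total, such that every pinning of the top vertices blocks at least $N$ connectors, and every connector overlaps at most $DK$ others.*

*Proof.* Take $Z=g(DMh^2)^g$ hubs of each level, so that $N=KZM$. Draw $DN$ connectors independently, as follows. Choose a uniform injection $w:[s]\times[q]\to[Q]$, and let the $i$-th list be $w(\{i\}\times[q])$. For each of the $h$ *slots* $x\in[q]^s$, put
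$$Y_x=\{w(1,x_1),\dots,w(s,x_s)\}.$$
Join the connector to a top vertex $p_x$, chosen uniformly and independently among all top vertices whose lists contain $Y_x$. Each $p_x$ is uniform among the $N$ top vertices. The hubs containing the $p_x$ are independent and uniform.

Fix a pinning. For $y\in[Q]^s$ with distinct entries, let $\psi(y)$ be the fraction of top vertices pinned to exactly these entries, among those whose lists contain them. Otherwise put $\psi(y)=0$. Double counting gives $\mathbb E\psi\ge2^{-q-1}$.

For a uniform function $w$, Lemma 5.1 gives $\mathbb E\prod_x\psi(w(1,x_1),\dots,w(s,x_s))\ge2\beta$. This function is non-injective with probability at most $(sq)^2/Q\le\beta$. So, with probability at least $\beta$, every $p_x$ has the pin $Y_x$, and the connector is blocked.

Consequently, fewer than $\beta DN/2=8qN$ connectors are blocked with probability at most $e^{-2qN}$. There are at most $2^{qN}$ pinnings. With probability greater than $1/2$, each of them blocks at least $8qN$ connectors.

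Discard a connector in any of the following cases.

- Two of its slots lead to the same level. This has probability at most $h^2/K=\beta/24$.
- It overlaps more than $DK$ others. The expected number that it overlaps is at most $Dh^2$, so this has probability at most $\beta/24$.
- It lies on a cycle of length $2k$, where $4\le2k\le g$. Such a cycle is specified by $k-1$ further connectors and two slots in each of the $k$ connectors. It requires $k$ independent coincidences of hubs. The probability is at most $\sum_k(DN)^{k-1}h^{2k}(KZ)^{-k}\le1/K\le\beta/24$.

The expected number of discarded connectors is at most $2qN$. With probability at least $1/2$, at most $4qN$ are discarded. Both favorable events can therefore occur together, and the remaining connectors give $H$. ∎

**Lemma 7.3.** *For every family of fewer than $e^{\delta N}$ pinnings, $H$ has a set $S$ of pairwise non-overlapping connectors such that each pinning in the family blocks at least $4\delta N$ members of $S$.*

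*Proof.* Select each connector independently with probability $1/(2DK)$. Put it in $S$ if it is selected and no overlapping connector is. This happens with probability at least $1/(4DK)$.

Fix a pinning. Among the connectors that it blocks, greedily choose at least $N/(4(DK)^2)$ at pairwise distance at least 3 in the overlap graph. They enter $S$ independently, and the expected number that enter is at least $8\delta N$. Fewer than $4\delta N$ enter with probability at most $e^{-\delta N}$. A union bound finishes the proof. ∎

### 7.3 Making Every Hub Typical

We now attach trees to $H$ so that each of its hubs looks like a hub of a legal instance with no leaves at higher levels.

**Lemma 7.4.** *There are marked skeletons $H^+,I_1,\dots,I_K$ of elementary size, independent of $W_1,\dots,W_K$, with the following properties.*

1. *$H^+$ is obtained by attaching trees to the hubs of $H$. All hubs of $H$ are heavy.*
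2. *$G(I_j)$ is $a$-degenerate. The skeleton $I_j$ has a heavy hub of level $j$, and none of a higher level.*
3. *Let $u$ be a level-$j$ hub of $H$, and $u'$ a heavy level-$j$ hub of $I_j$. Their $\rho$-balls in $H^+$ and $I_j$ are isomorphic, with the marks of hubs of level at most $j$ preserved.*

*Proof.* Put $R_j=2^{j-1}\rho$, and let $d_{K+1}$ be the maximum degree of $H$. For $j=K,\dots,1$ we define an operation $\Phi_j$, a skeleton $C_j$, and a degree bound $d_j$.

*Types.* A *$j$-type* is a skeleton that is a tree of depth at most $R_j$ and maximum degree at most $d_{j+1}$, is rooted at a level-$j$ hub, and has degree 1 at every level-$j$ hub. Types are taken up to rooted isomorphism.

Given a skeleton of high girth, split every level-$j$ hub into degree-1 copies, one for each incident edge. The *type of an edge* at a level-$j$ hub is the $R_j$-ball of its copy after this splitting. It is a $j$-type whenever all nodes other than level-$j$ hubs have degree at most $d_{j+1}$.

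Let $F_j$ be the disjoint union of $d_{j+1}$ copies of every $j$-type, and let $d_j$ be its number of nodes. Let $\nu(\theta)$ count the level-$j$ hubs of $F_j$, whether roots or not, whose edge has type $\theta$. The roots alone give $\nu(\theta)\ge d_{j+1}$. Call a skeleton of high girth *$j$-complete* if the edges at every level-$j$ hub consist of exactly $\nu(\theta)$ edges of each $j$-type $\theta$.

*Claim A. All level-$j$ hubs of all $j$-complete skeletons have isomorphic $R_j$-balls.*

We show by induction on $k\le R_j$ that edges whose types agree to depth $k$ have isomorphic $k$-branches. The case $k=0$ is trivial. Take an isomorphism between the two truncated types. Suppose that it maps a level-$j$ hub $v$ at depth $i>0$ to $v'$. The edges by which $v$ and $v'$ are reached have types that agree to depth $k-i$, because these balls lie inside the truncated types. By completeness, the other edges at $v$ and $v'$ can be paired so that paired types agree to depth $k-i$. By induction their $(k-i)$-branches are isomorphic, and these isomorphisms extend the given one. Finally, pairing the edges at the two centers by type proves the claim.

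*The operation $\Phi_j$.* Let $\Sigma$ have high girth and maximum degree at most $d_{j+1}$. At each level-$j$ hub, attach fresh copies of every type $\theta$ by their roots, until the hub has exactly $\nu(\theta)$ edges of that type. Treat the new level-$j$ hubs in the same way, and continue indefinitely. Mark a new hub heavy exactly when its level is at most $j$.

Attaching a tree at a level-$j$ hub changes the type of no existing edge. So the result $\Phi_j(\Sigma)$ is $j$-complete. It has no new cycles, and its maximum degree is at most $d_j$. The whole tree attached at an old hub is determined by the $R_j$-ball of that hub. This gives the following.

*Claim B. An isomorphism between two $(k+R_j)$-balls induces an isomorphism between the $k$-balls with the same centers after $\Phi_j$ is applied. It agrees with the given one on old nodes, and preserves the marks of new hubs.*

*The skeleton $C_j$.* Identify all level-$j$ hubs of $F_j$ into one hub. No parallel edges arise, since a connector has at most one level-$j$ neighbor. Let $C_j$ be a finite cover of this skeleton with high girth. Mark its hubs heavy exactly when their level is at most $j$.

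We recall why a cover of elementary size exists. Let $X$ be the set of reduced words of length at most $g$ in the free group on the edges. Extend right multiplication by each edge $e$, where it is defined within $X$, to a permutation $\sigma_e$ of $X$. No nonempty reduced word of length at most $g$ in these permutations fixes the empty word. Lift each edge $e=uv$, with $u$ a hub, to the edges joining $(u,\sigma)$ and $(v,\sigma\sigma_e)$, for $\sigma\in\mathrm{Sym}(X)$. A cycle of length at most $g$ would make such a word the identity, so there is none.

Splitting the level-$j$ hubs of $C_j$ gives a cover of the forest $F_j$, which consists of disjoint copies of $F_j$. Thus $C_j$ is $j$-complete, its maximum degree is at most $d_j$, and deleting its level-$j$ hubs leaves a forest.

*Assembly.* Let $H_{K+1}=H$, with all hubs heavy, and let $H_j=\Phi_j(H_{j+1})$. Let $H^+$ be the part of $H_1$ within distance $\rho$ of $H$. Let $I_j$ be the part of $\Phi_1\cdots\Phi_{j-1}(C_j)$ within distance $\rho$ of $C_j$. Each of the $K$ steps increases the size bounds by a bounded number of exponentiations. So all sizes are elementary, and Property 1 holds.

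The operations $\Phi_i$ with $i<j$ create no heavy hub of level $j$ or higher. Hence $I_j$ has no heavy hub above level $j$, and its heavy level-$j$ hubs are those of $C_j$. Deleting them leaves a forest. Order the vertices of $G(I_j)$ by taking these hubs first, and then traversing each remaining tree outward from a root. Order each gadget from top to bottom. A connector vertex has at most two earlier neighbors, one in a deleted hub and one in its parent hub. A top vertex has at most $s$, and any other vertex has at most $a$. This proves Property 2.

In both $H_j$ and $C_j$, all hubs of level at most $j$ are heavy. By Claim A, $u$ and $u'$ have isomorphic $R_j$-balls in these skeletons. Apply Claim B to $\Phi_{j-1},\dots,\Phi_1$. The remaining radius is $R_j-\sum_{i<j}R_i=\rho$, which proves Property 3. ∎

### 7.4 Analysis of an Arbitrary Algorithm

Choose $W_1,\dots,W_K$, in this order, so that the level-$j$ leaves make up at least half of $G(I_j)$. By Property 2, the number of other vertices depends only on $W_1,\dots,W_{j-1}$. So elementary values suffice. Note that these choices do not affect the times $t_j$.

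Write $G^+=G(H^+)$, and assume that $n\ge\rho$ and $n\ge|G(I_j)|$ for all $j$. Let $\mathcal A$ be a $q$-list-coloring algorithm with vertex-averaged complexity at most $T$ on $n$-vertex bipartite $a$-degenerate graphs. We may assume that it outputs only colors from the lists.

Give the vertices of $G^+$ independent seeds, with identifiers uniform in $[n^3]$, and draw the shared string. The *outcome* records, for every $j$, the $t_j$-decisions of the leaves of the level-$j$ hubs of $H$. Although $G^+$ need not be a legal input, Lemmas 7.1 and 7.4 show that all balls involved occur in legal inputs. A level-$j$ hub is *slow* if more than an $\epsilon_j$ fraction of its leaves are undecided. An outcome is *good* if at most a $\delta$ fraction of the hubs of $H$ are slow.

**Lemma 7.5.** *The outcome is good with probability at least $1/2$.*

*Proof.* Form an $n$-vertex instance from as many copies of $G(I_j)$ as fit, together with isolated vertices. At least $n/4$ of its vertices are level-$j$ leaves. Independent identifiers are distinct with probability at least $1-1/n$. Whenever they are, the average of $\mathbb E[r(v)]$ over these leaves is at most $4T$. So a uniform level-$j$ leaf is undecided with probability at most
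$$\frac{4T}{t_j}+\frac1n\le\frac{5T}{t_j}=\frac{\delta\epsilon_j}2.$$
By Lemmas 7.1 and 7.4, the same bound holds for a uniform leaf of any level-$j$ hub of $H$. By Markov's inequality, each hub is slow with probability at most $\delta/2$. A second application proves the lemma. ∎

We can now state and prove the lower bound.

**Theorem 7.6.** *For every sufficiently large $a$ there is a constant $\kappa$ with the following property. Every algorithm that colors graphs of arboricity at most $a$ from lists of a fixed size at most $a^2/(300\ln a)$, with error probability at most $1/n$, has vertex-averaged complexity $\Omega(\log^{(\kappa)}n)$. This holds even with shared randomness, and even for bipartite $a$-degenerate graphs with colors in $[n]$.*

*Proof.* Vertices can discard colors, so it suffices to treat lists of size $q$. We show that $\mathcal A$ errs with probability greater than $1/n$ once $n$ exceeds an elementary threshold that does not depend on $\mathcal A$.

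By Lemma 7.5, some good outcome $\omega$ has probability at least $p=\frac12(Q+1)^{-|G^+|}$.

First, we find connectors that make $\omega$ impossible to extend. For each hub of $H$ that is not slow, Corollary 6.3 gives at most $2^{\rho2^{Q^c}}<e^{\delta M}$ pinnings of its top. For each slow hub, take one arbitrary pinning. Combining these choices gives fewer than $e^{\delta N}$ pinnings of all $N$ top vertices. Every coloring of these gadgets that agrees with $\omega$ is $2\delta$-close to one of them.

Let $S$ be given by Lemma 7.3 for this family. If the coloring extends to the connectors in $S$, then for every member of the family at least $4\delta N$ top vertices are colored outside their pins. Hence no coloring of the hubs of $H$ and the connectors in $S$ agrees with $\omega$.

Next, we build a legal instance. Let $\Sigma$ contain the hubs of $H$ and the connectors in $S$, with their edges. For every other edge of $H^+$ at a hub $u$ of $H$, attach to $u$ a private copy of the $\rho$-branch of that edge, with its marks.

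Order $G(\Sigma)$ by taking the connectors in $S$, then the hubs of $H$, and then the attached trees outward. The connectors in $S$ do not overlap, so each top vertex has at most $s$ earlier neighbors. A connector vertex has at most one. Thus $G(\Sigma)$ is $a$-degenerate. Its size is at most an elementary number $b$ that does not depend on $S$.

The natural map $\pi:\Sigma\to H^+$ is bijective on the incident edges of every node at distance less than $\rho$ from a hub of $H$. The $\rho$-balls of $H^+$ are trees. So $\pi$ is an isomorphism on the $\rho$-ball of every hub of $H$. It induces a map $G(\Sigma)\to G^+$ that is an isomorphism on the $t_j$-ball of each level-$j$ leaf of these hubs.

Finally, we reproduce $\omega$ on this instance. Draw $b$ independent seeds for each vertex of $G^+$. Apply Lemma 5.1 to the indicator of $\omega$, conditionally on the shared string, and then apply Jensen's inequality over that string. With probability at least $p'=p^{\,b^{|G^+|}}$, every selection of one seed per vertex produces $\omega$.

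Give the preimages of each vertex of $G^+$ different ones of its $b$ draws. The seeds on $G(\Sigma)$ are then independent and correctly distributed. Since $\pi$ is injective on each relevant ball, the seeds in that ball are part of a selection. Therefore, with probability at least $p'$, all leaves of the hubs of $H$ make the decisions $\omega$ in $G(\Sigma)$.

Pad $G(\Sigma)$ to $n$ vertices with isolated vertices. With probability at least $p'-1/n$, the identifiers are distinct and $\mathcal A$ fails. If $n>2/p'$, then some fixed assignment of distinct identifiers has error probability greater than $1/n$.

All conditions on $n$, including $n\ge b$ and $n\ge Q$, hold once $n$ is at least a tower of some height $\kappa=\kappa(a)$ with $T$ on top. Taking $T=\lfloor\log^{(\kappa)}n\rfloor$ completes the proof. ∎

## 8 A Randomized $O(a^3)$-List-Coloring in $O(\log 2a)$ Vertex-Averaged Complexity

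In this section $a\ge1$ is arbitrary and $A=4a$. Lists have size at least $512A^2(A+2)$ and come from any color space. We combine the degree ordering [17], sublist selection [13, 14], and trials of several colors at once [16].

Rank the vertices by degree, breaking ties by identifier. The *first parents* of $v$ are its $A$ highest-ranked neighbors among those ranked above $v$, or all of them if there are fewer. Let $G_2$ be the graph left after deleting the edges to first parents.

Run Procedure Partition [6] on $G_2$: in each round, remove the vertices with at most $A$ remaining neighbors. Let $\ell(v)$ be the round in which $v$ is removed. Every subgraph has average degree below $2a$, so at most $n/2^i$ vertices have $\ell(v)>i$. The *second parents* of $v$ are its neighbors in $G_2$ with a larger pair $(\ell,\text{identifier})$. There are at most $A$ of them, and $v$ knows them by round $\ell(v)+O(1)$. Each of the two parent relations is acyclic.

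At the start, each vertex fixes a reserve $U(v)\subseteq L(v)$ of size $2A(A+1)$ and draws a uniform $2A$-subset $Y(v)\subseteq L(v)$. It announces $X(v)=U(v)\cup Y(v)$. Call $v$ *1-bad* if at least $A$ colors of $Y(v)$ lie in the sets $X(p)$ of its first parents. Define *2-bad* in the same way with second parents. Call $v$ *bad* if either holds. Each vertex $v$ proceeds as follows.

1. If $v$ is not 1-bad, let $\Lambda(v)$ be $Y(v)$ minus the sets $X(p)$ of its first parents. Otherwise, wait for the sets $\Lambda(p)$ of its first parents, and let $\Lambda(v)$ consist of $2A$ colors of $U(v)$ outside them. Announce $\Lambda(v)$.
2. Wait until the second parents are known. If $v$ is not bad, take a color of $Y(v)$ outside the sets $X(p)$ of all parents. Otherwise, wait for the colors of the second parents, and take a color of $\Lambda(v)$ that none of them uses. Announce the color and halt.

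**Lemma 8.1.** *The algorithm always produces a coloring.*

*Proof.* By induction along first parents, $\Lambda(v)\subseteq X(v)$ and $A<|\Lambda(v)|\le2A$, and $\Lambda(v)$ is disjoint from $\Lambda(p)$ for each first parent $p$. The choice in Step 2 is therefore possible, and it always lies in $\Lambda(v)$. So it differs from the colors of first parents. It differs from those of second parents by construction. Acyclicity ensures that all waiting ends. ∎

Let $\ell_k(v)$ be the largest value of $\ell$ within distance $k$ of $v$ in $G_2$.

**Lemma 8.2.** $\sum_v\ell_k(v)=O(2^kn\log2a)$.

*Proof.* Let $S$ be a set of $xn>0$ vertices. Let $J$ be the set of vertices of degree at least $2\sqrt{a/x}$ in $G$. Then $|J|\le\sqrt{ax}\,n$, and $S\setminus J$ has at most $2\sqrt{ax}\,n$ neighbors.

Let $J'$ consist of the vertices outside $J$ with a $G_2$-neighbor in $J$. That neighbor is ranked higher but was not chosen as a first parent. So each vertex of $J'$ has $A$ first parents in $J$. Hence $A|J'|\le a(|J|+|J'|)$, and $|J'|\le|J|/3$.

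It follows that $S$ and its $G_2$-neighbors number at most $5\sqrt{ax}\,n$. By induction, at most $25a\,x^{2^{-k}}n$ vertices lie within distance $k$ of $S$. Applying this to the sets $\{v:\ell(v)>i\}$ gives
$$\sum_v\ell_k(v)\le n\sum_{i\ge0}\min\{1,\ 25a\,2^{-i/2^k}\}=O(2^kn\log2a).\qquad∎$$

**Theorem 8.3.** *There is an absolute constant $C$ such that graphs of arboricity at most $a$ can be colored from lists of size $Ca^3$ by an always-correct randomized algorithm with expected vertex-averaged complexity $O(\log2a)$.*

*Proof.* The sets $X(p)$ of the parents of one kind cover at most $2A^2(A+2)$ colors, which is at most a $1/256$ fraction of $L(v)$. Given these sets, $v$ is bad of that kind with probability at most
$$\eta=2^{2A}256^{-A}=64^{-A}.$$
By revealing parents before children, we see that $k$ given distinct vertices are all bad of one given kind with probability at most $\eta^k$. If all are bad, then at least half share a kind. So all are bad with probability at most $(2\sqrt\eta)^k$.

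A *waiting chain* from $v$ follows second-parent edges and then first-parent edges, and every vertex that it leaves is bad. There are at most $(2A)^k$ candidate chains of length $k$. One of the two parts of each leaves at least $k/2$ distinct vertices. Thus a waiting chain of length $k$ exists with probability at most
$$(2A)^k(2\sqrt\eta)^{k/2}\le4^{-k}.$$
If the longest waiting chain from $v$ has length $k$, then $v$ halts by round $\ell_k(v)+k+O(1)$. Hence
$$\mathbb E[r(v)]\le\sum_{k\ge0}4^{-k}\big(\ell_k(v)+k+O(1)\big).$$
Summing over $v$ and applying Lemma 8.2 gives the bound. Correctness is Lemma 8.1. ∎

## 9 Discussion

For large constant $a$, list coloring has worst-case complexity $\Theta(\log n)$ for every constant list size from $3a$ upward. The randomized vertex-averaged complexity distinguishes these sizes. It is at least a fixed iterated logarithm up to size $a^2/(300\ln a)$, and it is constant from size $Ca^3$ on.

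The lower bound needs only a very small color space. Since $Q$ is elementary in $T$, the same proof gives $\Omega(\log^{(\kappa+k)}n)$ with at most $\log^{(k)}n$ colors in total, for any constant $k$. However, Corollary 6.3 does require $Q$ to grow with the depth of the gadget. For this reason the argument gives no bound for ordinary coloring, and it does not show that the trade-off of [7] is optimal.

The number $K$ of levels is doubly exponential in $a\log a$, and the resulting $\kappa$ is correspondingly large. We have not tried to optimize it.

## 10 Conclusion and future research directions

Iterated logarithms entered the study of vertex-averaged complexity through an algorithmic scheme. We have shown that they also occur in a lower bound, for list coloring with nearly quadratic lists.

We do not prove a matching upper bound. For lists of size $O(a)$, our results leave the complexity between $\log^{(\kappa)}n$ and $\log n$. It would be interesting to close this gap, and to find the list size between $a^2/\log a$ and $a^3$ at which the dependence on $n$ disappears.

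## References

1. P. Aboulker, M. Bonamy, N. Bousquet and L. Esperet. Distributed coloring in sparse graphs with fewer colors. PODC 2018. arXiv:1802.05582.
2. A. Balliu, S. Brandt, F. Kuhn, D. Olivetti and G. Schmid. On the node-averaged complexity of locally checkable problems on trees. DISC 2023. arXiv:2308.04251.
3. A. Balliu, S. Brandt, F. Kuhn, D. Olivetti and G. Schmid. Completing the node-averaged complexity landscape of LCLs on trees. PODC 2024. arXiv:2405.01366.
4. A. Balliu, M. Ghaffari, F. Kuhn and D. Olivetti. Node and edge averaged complexities of local graph problems. PODC 2022. arXiv:2208.08213.
5. J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28, 2015.
6. L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing* 22, 2010.
7. L. Barenboim and Y. Tzur. Distributed symmetry-breaking with improved vertex-averaged complexity. arXiv:1805.09861, 2018.
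8. P. Erdős. Graph theory and probability. *Canad. J. Math.* 11, 1959.
9. P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2, 1964.
10. L. Feuilloley. How long it takes for an ordinary node with an ordinary ID to output? SIROCCO 2017. arXiv:1704.05739.
11. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
12. M. Ghaffari and F. Kuhn. Deterministic distributed vertex coloring: simpler, faster, and without network decomposition. FOCS 2021. arXiv:2011.04511.
13. N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.* 21, 1992.
14. Y. Maus and T. Tonoyan. Local conflict coloring revisited: Linial for lists. DISC 2020. arXiv:2007.15251.
15. D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.* 201, 2015.
16. J. Schneider and R. Wattenhofer. A new technique for distributed symmetry breaking. PODC 2010.
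17. N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM J. Comput.* 14, 1985.
18. P. Fraigniaud, M. Heinrich and A. Kosowski. Local conflict coloring. FOCS 2016.
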